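\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tm}{\tilde\mu}

\title{Threshold-Based Arm Selection in Monotonic Bandits:\\ Sharp Second-Order Regret Bounds and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a threshold-based bandit problem the arm means are ordered, and the learner should play the first arm above a threshold $\tau$, the $\ell$th arm above or below it, or the arm nearest to it. Varude et al.\ gave regret lower bounds $(C-o(1))\log T$ for these tasks and left matching upper bounds open. For Bernoulli rewards we determine the optimal regret up to an additive constant. It is $C(\log T+\gamma\log\log T)+O(1)$: our algorithm achieves this at all horizons, and at almost every instance no policy in the comparison class improves on it by an amount tending to infinity. For threshold crossing, among all policies with logarithmic regret, $\gamma=1/2$ if the horizon is unknown and $\gamma=-1/2$ if it is known. For the other tasks, among policies with a UCB-type guarantee, the values are $-3/2$ and $-5/2$. The same proof gives the exact second-order term of the Lai--Robbins bound for uniformly super-fast convergent strategies.
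\end{abstract}

\section{Introduction}
Doses, transmission rates and power levels come in a natural order, and the right choice is often the one whose response sits at a prescribed place relative to a target. Varude, Chaudhary, Kaushik and Chaporkar \cite{VCKC} model this as a bandit problem with increasing means and a known threshold $\tau$. They bound the regret from below by $(C-o(1))\log T$, where $C$ involves only the optimal arm and the arms next to $\tau$.

Such a bound leaves an unbounded part of the regret undetermined. It also cannot show whether knowing the horizon helps. This paper determines that part and answers that question.

\subsection{Related Work}
The bounds of \cite{VCKC} follow Lai and Robbins \cite{LR} and Graves and Lai \cite{GL}. The algorithms proposed there are supported by simulations. Two questions are left open: proving a matching upper bound, and handling an unknown direction of monotonicity. For reward maximization, first-order optimal policies are known under unimodal \cite{CP} and more general \cite{CMP} structure. Pure exploration with monotone means is studied in \cite{GMR,CMC}.

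The closest second-order results concern the classical bandit problem. Garivier, M\'enard and Stoltz \cite{GMS} prove the lower bound $C\log T-O(\log\log T)$ for uniformly super-fast convergent strategies. Related finite-time bounds appear in \cite{Lat,DGP}. Honda and Takemura \cite{HT15} attain a negative term of order $\log\log T$, and Garivier et al.\ \cite{GHMS} attain $C(\log T-\log\log T)+O(1)$ with a known horizon. The results of \cite{GMS,HT15,GHMS} cover general bounded rewards. They identify the order of the second term, but not its coefficient. Salomon and Audibert \cite{SA} show that knowing the horizon matters for the tails of the regret, whereas our separation concerns its mean.

We borrow several ideas. The cost $\frac12\log n$ of an unknown parameter after $n$ observations is classical, both for sequential mixture tests (Pollak \cite{Pol}) and, at almost every parameter, in universal coding (Rissanen \cite{Ris}). Our deviation bound uses the Krichevsky--Trofimov mixture \cite{KT,WST}. Our algorithm tests arms against an empirical leader, as DMED does \cite{HT10}, and keeps one clock per leader, as OSUB does \cite{CP}.

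\subsection{Our Contributions}
\begin{enumerate}
\item \textbf{Lower bounds.} Theorem~\ref{thm:lower} sharpens all three bounds of \cite{VCKC} to $C(\log T+\gamma\log\log T)-O(1)$ for the policy classes below. The bound holds at almost every instance, for infinitely many $T$.
\item \textbf{A matching algorithm.} Theorem~\ref{thm:upper} attains this expression, up to $O(1)$, for all $T$.
\item \textbf{Extensions.} Corollary~\ref{cor:classical} treats classical Bernoulli bandits. It improves the coefficient $-1$ of \cite{GHMS} to the optimal $-5/2$, and to $-3/2$ without the horizon. Corollary~\ref{cor:direction} treats an unknown direction of monotonicity.
\end{enumerate}
\begin{center}
\begin{tabular}{llcc}
\toprule
Task & Required bound on suboptimal pulls & $\gamma$, anytime & $\gamma$, known horizon\\
\midrule
Crossing & $O(\log T)$ at each instance & $+1/2$ & $-1/2$\\
Rank, proximity, classical & $A\log T/\text{margin}^2$ & $-3/2$ & $-5/2$\\
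Rank, proximity, classical & $A\log T/\text{margin}^p$, $p\ge2$ & $1/2-p$ & $-1/2-p$\\
\bottomrule
\end{tabular}
\end{center}
In each row, the price of not knowing the horizon is $C\log\log T+O(1)$.

\section{Model and Objectives}
There are $K\ge2$ arms with independent Bernoulli rewards and unknown means $\mu=(\mu_1,\dots,\mu_K)$. In each round a possibly randomized policy pulls one arm and observes its reward. An \emph{anytime} policy does not depend on the horizon $T$. A \emph{horizon-aware} policy may use a different rule for each $T$. We write $I(x,y)$ for the Bernoulli Kullback--Leibler divergence, with $I(x,y)=\infty$ if $y\notin[0,1]$. The mean of the first $n$ rewards of arm $k$ is $\tm_{k,n}$.

Fix $\tau\in(0,1)$ and let
\[
\Theta_\tau=\{\mu\in[0,1]^K:\ \mu_1<\dots<\mu_K,\ \mu_1<\tau\le\mu_K\},\qquad b=\max\{k:\mu_k<\tau\}.
\]
The optimal arm $k^*$ depends on the task.
\begin{enumerate}
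\item[(i)] \emph{Crossing:} $\mu\in\Theta_\tau$ and $k^*=b+1$.
\item[(ii)] \emph{Rank:} $\mu\in\Theta_\tau$ and $k^*=b+\ell$ for a fixed integer $\ell$. Values $\ell\le0$ select arms below $\tau$. Instances must satisfy $b_-\le b\le b_+$, where $b_-=\max\{1,1-\ell\}$ and $b_+=\min\{K-1,K-\ell\}$. In task (i) we use this notation with $\ell=1$.
\item[(iii)] \emph{Proximity:} $\mu\in\Theta_\tau$ and $k^*=\arg\min_k|\mu_k-\tau|$.
\item[(iv)] \emph{Classical:} $\mu\in[0,1]^K$ and $k^*=\arg\max_k\mu_k$.
\end{enumerate}

\subsection{Monotonic Structure}
Let $\Delta_k=|\mu_{k^*}-\mu_k|$. The table defines the \emph{margin} $d(\mu)$, the \emph{critical arms}, and the level $q_k$ that the mean of a critical arm must cross to change $k^*$.
\begin{center}
\begin{tabular}{llll}
\toprule
Task & $d(\mu)$ & Critical arms (always excluding $k^*$) & $q_k$\\
\midrule
(i), (ii) & $\min_k|\mu_k-\tau|$ & $b$ if $b>b_-$; \ $b+1$ if $b<b_+$ & $\tau$\\
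(iii) & $\min_{k<K}|(\mu_k+\mu_{k+1})/2-\tau|$ & the neighbor of $k^*$ across $\tau$ & $2\tau-\mu_{k^*}$\\
(iv) & $\min_{k\ne k^*}\Delta_k$ & all other arms & $\mu_{k^*}$\\
\bottomrule
\end{tabular}
\end{center}
An instance is \emph{generic} if $d(\mu)>0$, all means lie in $(0,1)$, and, in tasks (i)--(iii), no mean equals $\tau$. Lebesgue-almost every instance is generic. Put
\[
C(\mu)=\sum_{k\text{ critical}}\frac{\Delta_k}{I(\mu_k,q_k)}.
\]
In task (iv) this is the Lai--Robbins constant. In tasks (i)--(iii) it is the constant of \cite[Theorems 1--3]{VCKC}, with one adjustment. In (i) and (ii), arms $1$ and $K$ are never charged, because $\Theta_\tau$ already fixes their side of $\tau$.

\subsection{Regret Definition}
Let $t_k(T)$ count the pulls of arm $k$ in $T$ rounds. The regret and the expected number of suboptimal pulls are
\[
R_\mu(T)=\sum_k\Delta_k\,\E_\mu t_k(T),\qquad M_\mu(T)=\sum_{k\ne k^*}\E_\mu t_k(T).
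\]
Uniform goodness, meaning $R_\mu(T)=o(T^\alpha)$ for all $\mu$ and $\alpha>0$, is too weak to fix a second-order term (Section~\ref{sec:sharp}). We therefore use the following classes.
\begin{itemize}
\item In task (i) we take $p=0$. A policy has \emph{order $0$} if $M_\mu(T)=O(\log T)$ for each $\mu\in\Theta_\tau$, including those with $\mu_{k^*}=\tau$. No uniformity in $\mu$ is required. Every policy that attains the bound of \cite[Theorem 1]{VCKC} throughout $\Theta_\tau$ has order $0$.
\item In tasks (ii)--(iv) we fix a real $p\ge2$. A policy has \emph{order $p$} if, for some constant $A$, $M_\mu(T)\le A\,d(\mu)^{-p}\log T$ for all $T\ge2$ and all instances with $d(\mu)>0$. The case $p=2$ is the usual guarantee of UCB.
\end{itemize}
Throughout,
\[
r=\begin{cases}p&\text{for anytime policies,}\\ p+1&\text{for horizon-aware policies,}\end{cases}\qquad \gamma=\tfrac12-r.
\]
Constants in $O(\cdot)$ may depend on the task, the instance, $p$ and, in lower bounds, the policy. They never depend on $T$.

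\section{Asymptotic Lower Bound on Regret}
The usual change of measure compares one instance with one alternative. We compare a whole line of instances with the same alternative, which gains a factor $\sqrt n$.

\begin{lemma}\label{lem:line}
Fix a policy, a horizon $T$, an arm $k$ and $\lambda\in[0,1]^K$ with $0<\lambda_k<1$. Let $\PP_x$ denote the law when $\lambda_k$ is replaced by $x$. For every event $E$ determined by the first $T$ rounds, integer $n\ge1$ and real $u$,
\[
\int_0^1\sqrt n\,\exp\Big(u\,\PP_x(E)-I(x,\lambda_k)\,\E_x\max\{t_k(T),n\}\Big)\,dx\le3\big(1+e^u\,\PP_\lambda(E)\big).
\]
\end{lemma}
\begin{proof}
After round $T$, pull arm $k$ until it has at least $n$ observations. By the chain rule, the divergence between the laws of this extended history under $\PP_x$ and $\PP_\lambda$ is $D_x=I(x,\lambda_k)\E_x\max\{t_k(T),n\}$. The Donsker--Varadhan inequality states that $\exp(\E_x\varphi-D_x)\le\E_\lambda e^\varphi$ for every bounded function $\varphi$ of the history. Take $\varphi=u\mathbf 1_E-n(\tm_{k,n}-x)^2$. Then $\E_x\varphi=u\PP_x(E)-x(1-x)$, so
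\[
\exp\big(u\PP_x(E)-D_x\big)\le e^{1/4}\,\E_\lambda\big[e^{u\mathbf 1_E}e^{-n(\tm_{k,n}-x)^2}\big].
\]
Integrate over $x$, using $\int_{\mathbb R}e^{-n(y-x)^2}dx=\sqrt{\pi/n}$ and $e^{1/4}\sqrt\pi<3$.
\end{proof}

\begin{theorem}[Second-order lower bound]\label{thm:lower}
Consider any of the four tasks and any policy of order $p$.
\begin{enumerate}
\item[(a)] At every generic instance, for all $T\ge3$,
\[
R_\mu(T)\ge C(\mu)\big(\log T-(p+1)\log\log T\big)-O(1).
\]
\item[(b)] At Lebesgue-almost every instance,
\[
\limsup_{T\to\infty}\Big[R_\mu(T)-C(\mu)\big(\log T+\gamma\log\log T\big)\Big]>-\infty.
\]
\end{enumerate}
\end{theorem}
Part (a) uses the argument of \cite{GMS}. Part (b) is the main result.

\begin{proof}
\emph{Step 1: alternatives.} Split the generic instances into finitely many cells according to the optimal arm and the set of critical arms. Fix a cell, with optimal arm $a$. For a critical arm $k$ and an integer $J$, obtain $\lambda=\lambda^{k,J}(\mu)$ from $\mu$ by changing only coordinate $k$:
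\[
\lambda_k=\tau\ \text{ in task (i)},\qquad \lambda_k=q_k+\operatorname{sign}(q_k-\mu_k)/J\ \text{ in tasks (ii)--(iv)}.
\]
Within the cell, $\lambda$ does not depend on $\mu_k$.

For large $J$, $\lambda$ is a valid instance in which $a$ is suboptimal. Indeed, in (i) and (ii) the index $b$ moves by one and stays in $[b_-,b_+]$, while in (iii) and (iv) arm $k$ becomes optimal. Moreover, for large $J$, $d(\lambda)=1/J$ in (ii) and (iv), and $d(\lambda)=1/(2J)$ in (iii).

For an integer $A\ge2$, let $G_A$ consist of those $\mu$ in the cell for which the following holds for every critical $k$ and every $J\ge A$: the vector $\lambda$ is an instance with a unique optimal arm different from $a$, and
\begin{equation}\label{eq:alt}
1/A\le\lambda_k\le1-1/A,\qquad M_\lambda(T)\le AJ^p\log T\quad\text{for all }T\ge2.
\end{equation}
The sets $G_A$ cover the cell, because the policy has order $p$. They are Borel, because $\E_\lambda t_i(T)$ is a polynomial in $\lambda$. Fix $A$.

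For fixed $\mu\in G_A$ we have $\E_\mu t_k(T)=O(\log T)$ and $I(\mu_k,\lambda_k)=I(\mu_k,q_k)+O(1/J)$. Hence, whenever $\log T=O(J)$,
\begin{equation}\label{eq:swap}
I(\mu_k,\lambda_k)\,\E_\mu t_k(T)=I(\mu_k,q_k)\,\E_\mu t_k(T)+O(1).
\end{equation}

\emph{Step 2: part (a).} For large $T$ take $J=\lceil\log T\rceil$ and $E=\{t_a(T)\ge T/2\}$. Markov's inequality gives $\PP_\mu(E)=1-O(T^{-1}\log T)$ and $\PP_\lambda(E)\le2AJ^{p+1}/T$. By the chain rule and data processing,
\[
I(\mu_k,\lambda_k)\E_\mu t_k(T)\ge\PP_\mu(E)\log\frac1{\PP_\lambda(E)}-\log2\ge\log T-(p+1)\log\log T-O(1).
\]
Apply \eqref{eq:swap}, multiply by $\Delta_k/I(\mu_k,q_k)$, and sum over the critical arms.

\emph{Step 3: the error budget.} For $J\ge A$ let $\mathcal T_J=\{2^{J+1},2^{J+2},\dots,2^{2J}\}$. For $T\in\mathcal T_J$, let $E_T$ be the event that $a$ is pulled at least $T/4$ times in rounds $T/2+1,\dots,T$. Under $\lambda$ these pulls are suboptimal, so \eqref{eq:alt} gives
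\begin{equation}\label{eq:single}
T\,\PP_\lambda(E_T)\le4M_\lambda(T)\le8AJ^{p+1}.
\end{equation}
For an anytime policy, these blocks of rounds are disjoint parts of a single run. The whole sum $\sum_{T\in\mathcal T_J}T\PP_\lambda(E_T)$ is then at most $4M_\lambda(2^{2J})\le8AJ^{p+1}$. Thus, for both kinds of policy,
\begin{equation}\label{eq:budget}
\frac1J\sum_{T\in\mathcal T_J}T\,\PP_\lambda(E_T)\le8AJ^r.
\end{equation}

\emph{Step 4: averaging over instances and horizons.} Put $n=\lceil J/(2\log_2A)\rceil$ and $u=\log(T/J^r)$, and define
\[
Y_{k,J,T}(\mu)=\sqrt n\,\exp\Big(u\,\PP_\mu(E_T)-I(\mu_k,\lambda_k)\,\E_\mu\max\{t_k(T),n\}\Big).
\]
Integrate first over $\mu_k$, which leaves $\lambda$ fixed. Lemma~\ref{lem:line} and \eqref{eq:budget} give
\[
\int_{G_A}\frac1J\sum_{T\in\mathcal T_J}\ \sum_{k\text{ critical}}Y_{k,J,T}(\mu)\,d\mu\le3K(1+8A).
\]
By Fatou's lemma, the integrand has a finite lower limit as $J\to\infty$ for almost every $\mu\in G_A$. Fix such a $\mu$. There is $B<\infty$ such that, for infinitely many $J$, some $T\in\mathcal T_J$ satisfies $Y_{k,J,T}(\mu)\le B$ for all critical $k$ simultaneously. For these pairs $(J,T)$,
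\begin{equation}\label{eq:good}
I(\mu_k,\lambda_k)\,\E_\mu\max\{t_k(T),n\}\ge u\,\PP_\mu(E_T)+\tfrac12\log n-\log B.
\end{equation}

\emph{Step 5: removing the extra observations.} We have $\PP_\mu(E_T^c)\le4M_\mu(T)/T=O(J2^{-J})$, so $u\PP_\mu(E_T)=u-o(1)$. Each reward of arm $k$ multiplies the likelihood ratio of $\mu$ to $\lambda$ by at most $A$. By \eqref{eq:single},
\[
\PP_\mu\big(E_T,\ t_k(T)<n\big)\le A^{n-1}\PP_\lambda(E_T)\le2^{J/2}\cdot8AJ^{p+1}2^{-J}.
\]
Therefore $n\PP_\mu(t_k(T)<n)\to0$, and $\E_\mu\max\{t_k(T),n\}=\E_\mu t_k(T)+o(1)$. Both $\log n$ and $\log J$ equal $\log\log T+O(1)$. Now \eqref{eq:swap} and \eqref{eq:good} yield
\[
I(\mu_k,q_k)\,\E_\mu t_k(T)\ge\log T+(\tfrac12-r)\log\log T-O(1)
\]
for all critical $k$, along one unbounded sequence of horizons. Sum as in Step 2. Taking the countable union over cells and $A$ proves (b).
\end{proof}

The coefficient $\gamma$ has three sources. Not knowing the critical mean costs $\frac12$. The allowance for small margins saves $p$. Knowing the horizon saves $1$, because the error budget need not be shared among about $\log T$ time scales.

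\section{Algorithms}
One procedure, Certificate-Based Sampling in Monotonic Bandits (CSMB), handles all four tasks.

A \emph{certificate} consists of a \emph{target} arm $a$ and a list of inequalities on $x\in[0,1]^K$. An inequality either compares $x_a$ with $\tau$, or compares $x_k$ with $Q(x_a)$ for some $k\ne a$. In the second case $k$ is a \emph{witness}. The function $Q(y)$ is $\tau$ in tasks (i) and (ii), $2\tau-y$ in (iii), and $y$ in (iv). It is always $1$-Lipschitz. The certificates are as follows.
\begin{itemize}
\item Tasks (i), (ii), for $b_-\le j\le b_+$: target $j+\ell$, with $x_j\le\tau$ (omitted if $j=b_-$) and $x_{j+1}\ge\tau$ (omitted if $j=b_+$).
\item Task (iii), for $a>1$: target $a$, with $x_{a-1}\le2\tau-x_a$ and $x_a\ge\tau$ (the latter omitted if $a=K$). Also, for $a<K$: target $a$, with $x_{a+1}\ge2\tau-x_a$ and $x_a\le\tau$ (the latter omitted if $a=1$).
\item Task (iv), for each $a$: target $a$, with $x_k\le x_a$ for all $k\ne a$.
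\end{itemize}

Algorithm~\ref{alg} takes an \emph{admissible} function $f$, meaning that $f$ is nondecreasing and $0\le f(s)\le2\log s$. It proceeds in steps of one or more pulls. All decisions in a step use the counts $t_k$ and empirical means $\tm_k$ at the start of that step.

\begin{algorithm}
\caption{Certificate-Based Sampling in Monotonic Bandits (CSMB)}\label{alg}
\begin{algorithmic}[1]
\STATE Pull every arm once
\LOOP
\STATE The \emph{leader} is the first certificate, in a fixed order, that $\tm$ satisfies; let $a$ be its target
\STATE Let $s$ be the number of steps it has led, including this one
\STATE Call a witness $k$ \emph{cleared} if $t_k\,I(\tm_k,Q(\tm_a))\ge f(s)+\frac12\log t_k$
\STATE Pull once each witness that is not cleared
\STATE Pull $a$ once; in task (i), skip this pull if a witness was pulled
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Let $f_0(s)=\log s$, and $f_r(s)=\log s-r\log(1+r^{-1}\log s)$ for $r\ge1$. We use the admissible functions
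\begin{equation}\label{eq:f}
f(s)=f_p(s)\quad\text{(anytime)},\qquad f(s)=\min\{\log s,\ f_{p+1}(T)\}\quad\text{(horizon-aware)}.
\end{equation}
In both cases $f(T)=\log T-r\log\log T+O(1)$.

\subsection{Preliminary Lemmas}
\begin{lemma}\label{lem:cert}
Every $x\in[0,1]^K$ satisfies some certificate. If $d=d(\mu)>0$, then every certificate whose target is not $k^*$ has an inequality that $\mu$ violates by at least $d$, and every witness inequality of a certificate with target $k^*$ holds at $\mu$ with slack at least $d$. A generic $\mu$ satisfies exactly one certificate, whose witnesses are the critical arms.
\end{lemma}
\begin{proof}
Task (iv) is immediate.

In (i) and (ii), $x$ satisfies certificate $j$, where $j$ is the largest index in $(b_-,b_+]$ with $x_j\le\tau$, or $j=b_-$ if there is none. At $\mu$, a certificate $j<b$ fails because $\mu_{j+1}\le\tau-d$, and a certificate $j>b$ fails because $\mu_j\ge\tau+d$. Certificate $b$ holds with slack at least $d$.

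In (iii), let $a$ be the first index with $x_a+x_{a+1}\ge2\tau$, or $a=K$ if there is none. Then $x$ satisfies a certificate with target $a$. The midpoints $m_j=(\mu_j+\mu_{j+1})/2$ satisfy $m_j\le\tau-d$ for $j<k^*$ and $m_j\ge\tau+d$ for $j\ge k^*$. Consider the certificate with target $a$ and witness $a-1$. If $a>k^*$, its witness inequality fails by at least $2d$. If $a<k^*$, then $\mu_a<m_a\le\tau-d$. If $a=k^*$, the witness inequality has slack at least $2d$. The case of witness $a+1$ is symmetric. If two certificates have target $k^*$, the sign of $\mu_{k^*}-\tau$ selects the one whose witness is critical.
\end{proof}

Let $D_k(\delta)=\#\{n\ge1:|\tm_{k,n}-\mu_k|\ge\delta\}$. At most $D_k(\delta)$ steps both start with $|\tm_k-\mu_k|\ge\delta$ and pull $k$. Hoeffding's inequality gives $\E D_k(\delta)\le\sum_{n\ge1}2e^{-2n\delta^2}\le\delta^{-2}$. Also put
\[
H(\varepsilon)=\sum_{s=1}^Te^{-(1+\varepsilon)f(s)}.
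\]
From now on, steps and pulls are counted within the first $T$ rounds.

\begin{lemma}\label{lem:tests}
\begin{enumerate}
\item[(a)] Fix a certificate, a witness $k$ and $\varepsilon\ge0$. Consider the steps it leads in which $k$ is cleared although $\tm_k\le Q(\tm_a)\le\mu_k-\varepsilon$ or $\tm_k\ge Q(\tm_a)\ge\mu_k+\varepsilon$. Their expected number is at most $2H(\varepsilon)$.
\item[(b)] Let $q\in(0,1)\setminus\{\mu_k\}$, and let $L_n$ be the log-likelihood ratio of $\mu_k$ to $q$ on the first $n$ rewards of arm $k$. Then $nI(\tm_{k,n},q)\ge L_n$, and uniformly in $y\ge0$,
\[
\E\,\#\{n\ge1:L_n<y\}\le y/I(\mu_k,q)+O(1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The Beta$(\frac12,\frac12)$ mixture of Bernoulli laws gives every binary string of length $n\ge1$ at least $1/(2\sqrt n)$ times its maximum likelihood \cite{WST}. Its likelihood ratio against $\mu_k$ is a nonnegative supermartingale starting at $1$. Ville's maximal inequality therefore gives
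\[
\PP(V\ge v)\le2e^{-v},\qquad\text{where } V=\sup_{n\ge1}\big\{nI(\tm_{k,n},\mu_k)-\tfrac12\log n\big\}.
\]
Suppose $q$ lies between $x$ and $y$, with $|y-q|\ge\varepsilon$ and $q\ne x$. Since $I(x,\cdot)$ is convex and vanishes at $x$,
\[
I(x,y)\ge\frac{|y-x|}{|q-x|}\,I(x,q)\ge(1+\varepsilon)I(x,q).
\]
The outer inequality is trivial when $q=x$. Hence a step of the stated kind with clock $s$ forces $V\ge(1+\varepsilon)f(s)$. Sum the probabilities over $s\le T$.

(b) The quantity $nI(\tm_{k,n},q)$ is the maximized log-likelihood ratio against $q$, so it is at least $L_n$. The walk $L_n$ has bounded increments with mean $I(\mu_k,q)>0$. By Wald's identity, it first reaches $[y,\infty)$ after at most $y/I(\mu_k,q)+O(1)$ steps in expectation. The expected number of later visits below $y$ is at most $\sum_m\PP(L_m<0)$, which is finite by Hoeffding's inequality.
\end{proof}

\begin{lemma}\label{lem:count}
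Fix a certificate with target $a$, an admissible $f$, and $\varepsilon\in(0,1]$.
\begin{enumerate}
\item[(a)] In tasks (ii)--(iv), if $\mu$ violates one of its inequalities by at least $\varepsilon$, the expected number of steps it leads is at most $8\varepsilon^{-2}+2H(\varepsilon/2)$.
\item[(b)] In any task, suppose the inequality of witness $k$ holds at $\mu$ with slack at least $\varepsilon$. Let $N$ count the pulls of $k$ in steps led by this certificate. Then $\E N\le(32+5\log T)\varepsilon^{-2}$.
\item[(c)] If in addition $q=Q(\mu_a)\in(0,1)$, then uniformly in $f$ and $T\ge3$,
\[
\E N\le\frac{f(T)+\frac12\log\log T}{I(\mu_k,q)}+O(1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The target is pulled in every step, so at most $D_a(\varepsilon/2)$ of these steps start with $|\tm_a-\mu_a|\ge\varepsilon/2$. If the violated inequality compares $x_a$ with $\tau$, there are no other steps. Otherwise, by symmetry, let it be $x_k\le Q(x_a)$. Every remaining step has $\tm_k\le Q(\tm_a)\le\mu_k-\varepsilon/2$. Arm $k$ is pulled in at most $D_k(\varepsilon/2)$ of them and is cleared in the rest. Apply Lemma~\ref{lem:tests}(a).

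(b) Discard the pulls of $k$ made in steps with $|\tm_k-\mu_k|\ge\varepsilon/4$. In tasks (iii) and (iv), where $Q$ is not constant, also discard those with $|\tm_a-\mu_a|\ge\varepsilon/4$. At most $32\varepsilon^{-2}$ pulls are discarded in expectation. A remaining pull, made with $t_k=n$ and clock $s$, has $|\tm_k-Q(\tm_a)|\ge\varepsilon/2$. Since $k$ is not cleared, Pinsker's inequality gives
\begin{equation}\label{eq:crude}
n\varepsilon^2/2<2\log s+\tfrac12\log n.
\end{equation}
As $n,s\le T$, this forces $n\le5\varepsilon^{-2}\log T$. Each value of $n$ is used at most once.

(c) By \eqref{eq:crude}, the remaining pulls have $n\le\kappa(1+\log s)$, where $\kappa$ depends only on $\varepsilon$. In tasks (iii) and (iv), further discard the steps with $|\tm_a-\mu_a|\ge t_a^{-1/3}$ or $s^{-1/3}>\min\{q,1-q\}/2$. Their expected number is $O(1)$, since $a$ is pulled in each step and $\sum_m2e^{-2m^{1/3}}<\infty$. In these tasks $t_a\ge s$, so now $|Q(\tm_a)-q|\le s^{-1/3}$. In tasks (i) and (ii), $Q(\tm_a)=q$.

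The function $I(x,\cdot)$ is Lipschitz on $[q/2,(1+q)/2]$, uniformly in $x$. Every remaining pull therefore satisfies
\[
nI(\tm_{k,n},q)<f(s)+\tfrac12\log n+O(ns^{-1/3})\le f(T)+\tfrac12\log\log T+O(1),
\]
with deterministic constants. Apply Lemma~\ref{lem:tests}(b).
\end{proof}

\subsection{Matching Upper Bound}
\begin{theorem}[Second-order upper bound]\label{thm:upper}
In each of the four tasks, CSMB with the choice \eqref{eq:f} has order $p$. At every generic instance, for all $T\ge3$,
\[
R_\mu(T)\le C(\mu)\big(\log T+\gamma\log\log T\big)+O(1).
\]
\end{theorem}
\begin{proof}
\emph{The sum $H$.} Let $c$ denote constants depending only on $p$. Let $\varepsilon\in(0,1]$; when $p=0$ we also allow $\varepsilon=0$ and read $\varepsilon^{-p}$ as $1$. Since $f_r(s)\ge\frac12\log s-c$,
\[
e^{-(1+\varepsilon)f_r(s)}\le c(1+\log s)^r s^{-1-\varepsilon/2}.
\]
In the anytime and horizon-aware cases respectively, this gives
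\[
H(\varepsilon)\le c\sum_{s\le T}\frac{(1+\log s)^p}{s^{1+\varepsilon/2}},\qquad
H(\varepsilon)\le\sum_{s\le T}s^{-1-\varepsilon}+c\,\frac{(1+\log T)^{p+1}}{T^{\varepsilon/2}}.
\]
Also $(1+\log s)^ps^{-\varepsilon/2}\le c\varepsilon^{-p}$. Hence in both cases
\begin{equation}\label{eq:H}
H(\varepsilon)\le c\,\varepsilon^{-p}\log T\quad(T\ge2),\qquad H(\varepsilon)=O(1)\quad\text{for fixed }\varepsilon>0.
\end{equation}

\emph{Tasks (ii)--(iv).} There are at most $2K$ certificates, and each step has at most $K$ pulls. If $d=d(\mu)>0$, Lemma~\ref{lem:cert} and Lemma~\ref{lem:count}(a),(b) give
\[
M_\mu(T)\le K+2K^2\big((40+5\log T)d^{-2}+2H(d/2)\big).
\]
Since $d\le1$ and $p\ge2$, \eqref{eq:H} shows that the policy has order $p$. At a generic instance, all certificates but one are violated, and each of those contributes $O(1)$ regret. The remaining one has target $k^*$ and the critical arms as witnesses. Lemma~\ref{lem:count}(c) gives the claimed bound.

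\emph{Task (i).} Take any $\mu\in\Theta_\tau$ and any admissible $f$. Each step is a single pull. Certificate $j$ has target $j+1$ and, if $j>1$, witness $j$.

If $j=b$, the target is optimal, and Lemma~\ref{lem:count}(c) bounds the pulls of the witness.

If $j>b$, the target is pulled only when $j$ is cleared with $\tm_j\le\tau$. By Lemma~\ref{lem:tests}(a), this happens at most $2H(\mu_{k^*}-\tau)$ times in expectation. Pulls of the witness cost nothing if $j=k^*$. If $j>k^*$, then $\mu_j>\tau$ and there are at most $D_j(\mu_j-\tau)$ of them.

If $j<b$, put $\delta=\tau-\mu_b>0$ and suppose that $j$ leads $S\ge1$ steps. These steps have $\tm_{j+1}\ge\tau$, so at most $D_{j+1}(\delta)$ of them pull the target. All but at most $D_j(\delta/2)$ of the witness pulls satisfy \eqref{eq:crude} with $\varepsilon=\delta$ and $s\le S$. Thus
\[
S\le D_{j+1}(\delta)+D_j(\delta/2)+\kappa(1+\log S).
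\]
Since $\kappa(1+\log S)\le S/2+O(1)$, we get $\E S=O(1)$.

Adding the three cases gives, uniformly in $f$,
\begin{equation}\label{eq:cross}
R_\mu(T)\le C(\mu)\big(f(T)+\tfrac12\log\log T\big)+2K\,H(\mu_{k^*}-\tau)+O(1).
\end{equation}
For the choice \eqref{eq:f}, \eqref{eq:H} makes this $O(\log T)$ on all of $\Theta_\tau$. As $\Delta_k>0$ for $k\ne k^*$, the policy has order $0$. When $\mu_{k^*}>\tau$, the term in $H$ is bounded, which gives the claimed bound.
\end{proof}

Together with Theorem~\ref{thm:lower}(a), this shows that $R_\mu(T)/\log T\to C(\mu)$ at every generic instance. So the first-order constants are attained in all three threshold tasks.

Following \cite{GMS}, call a policy for task (iv) \emph{uniformly super-fast convergent} if, for some $A$, $\E_\mu t_k(T)\le A\Delta_k^{-2}\log T$ for all $\mu\in[0,1]^K$, all $k$ with $\Delta_k>0$, and all $T\ge2$.

\begin{corollary}[Classical bandits]\label{cor:classical}
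Theorems~\ref{thm:lower} and~\ref{thm:upper} hold with $p=2$ for the class of uniformly super-fast convergent policies. The optimal coefficient in this class is $\gamma=-3/2$ for anytime policies and $\gamma=-5/2$ for horizon-aware policies.
\end{corollary}
\begin{proof}
Every such policy has order $2$, so it remains to show that CSMB belongs to the class. Fix $k$ with $\Delta_k>0$ and a certificate with target $a$. If $\Delta_a\ge\Delta_k/2$, the certificate is violated by at least $\Delta_k/2$, and Lemma~\ref{lem:count}(a) applies. Otherwise $k$ is a witness with slack at least $\Delta_k/2$, and Lemma~\ref{lem:count}(b) applies. By \eqref{eq:H}, each case contributes at most an absolute constant times $\Delta_k^{-2}\log T$ to $\E_\mu t_k(T)$.
\end{proof}

\begin{corollary}[Unknown direction]\label{cor:direction}
In task (ii) or (iii), suppose the means may be increasing or decreasing, with $b$, $k^*$ and $C(\mu)$ defined after sorting. Define order $p$ using the margin $d'=\min\{d(\mu),\min_k|\mu_k-\tau|\}$. Then Theorem~\ref{thm:lower} still holds. A policy of order $p$ attains the bound of Theorem~\ref{thm:upper} at every generic instance of (iii), and at every generic instance of (ii) with $b_-<b<b_+$.
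\end{corollary}
\begin{proof}
For the lower bound, restrict the policy to one direction. The alternatives of Step 1 have $d'\ge1/(2J)$ for large $J$, so the proof is unchanged.

For the upper bound, use the certificates with no inequality omitted, together with their images under $k\mapsto K+1-k$. If $\tm$ satisfies none of them, pull every arm once. Each certificate implies $x_j\le\tau\le x_{j+1}$ or $x_{j+1}\le\tau\le x_j$ for some $j$, which fixes the direction and the crossing. So if $d'>0$, exactly one certificate holds at $\mu$. It has target $k^*$ and slack at least $d'$, and every other certificate is violated by at least $d'$. At the stated instances its witnesses are the critical arms.

A step without a leader starts with $|\tm_k-\mu_k|\ge d'/2$ for some $k$, so there are at most $\sum_kD_k(d'/2)$ such steps. The other steps are bounded as in Theorem~\ref{thm:upper}.
\end{proof}

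\subsection{Sharpness of the Statements}\label{sec:sharp}
Task (i) shows that none of the three qualifications in Theorem~\ref{thm:lower}(b) can be dropped.

\emph{The policy class.} Any admissible $f$ with $f(s)\sim\log s$ has $H(0)=T^{o(1)}$, and $H(\varepsilon)=O(1)$ for $\varepsilon>0$. By \eqref{eq:cross}, it gives a uniformly good policy. The choice $f(s)=\max\{0,\log s-(\log s)^{0.99}\}$ saves an amount of order $(\log T)^{0.99}$ at every generic instance with $C(\mu)>0$.

\emph{The upper limit.} Let $T_{-1}=0$ and $T_i=2^{2^i}$ for $i\ge0$. Take $f(s)=\min\{\log s,f_1(T_i)\}$ for $T_{i-1}<s\le T_i$. Block $i$ adds at most $c(1+\log T_i)T_i^{-\varepsilon/2}$ to the bound $\sum_{s\le T}s^{-1-\varepsilon}$ on $H(\varepsilon)$, so \eqref{eq:H} still holds. This anytime policy has order $0$ and achieves the coefficient $-\frac12$ at the horizons $T_i$.

\emph{The null set.} Fix $x_0\in(0,\tau)$. Also clear a witness $j$ whenever the likelihood ratio $\Lambda$ of $x_0$ to $\tau$ on its rewards is at least $e^{f(s)}$. If $\mu_j\ge\tau$, each factor of $\Lambda$ has mean at most $1$, and less than $1$ if $\mu_j>\tau$. So $\Lambda^{1+\varepsilon}$ is a supermartingale for some $\varepsilon\in[0,1]$, which can be taken positive if $\mu_j>\tau$. By Ville's inequality, this adds at most $H(\varepsilon)$ to the case $j>b$, and the policy keeps order $0$. At generic instances with $\mu_b=x_0$, Lemma~\ref{lem:tests}(b) now gives $R_\mu(T)\le C(\mu)f(T)+O(1)$. With a known horizon this matches Theorem~\ref{thm:lower}(a), so that bound is sharp too.

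\section{Limitations}
We treat only Bernoulli rewards. The $O(1)$ terms depend on the instance and on $K$. We have not optimized them, and they may exceed the $\log\log T$ term at practical horizons. In tasks (ii) and (iii) we give no guarantee at margin zero. Corollary~\ref{cor:direction} does not determine the optimal regret in task (ii) when $b\in\{b_-,b_+\}$, and it covers threshold crossing only as the case $\ell=1$, $p\ge2$.

\section{Conclusion}
Within the policy classes considered, and at almost every instance, the best regret guarantee valid at all horizons is $C(\mu)(\log T+\gamma\log\log T)+O(1)$. One algorithm attains it for threshold crossing, rank selection, proximity and classical reward maximization. The coefficient $\gamma$ depends on the guarantee required near the decision boundary, and it drops by exactly one when the horizon is known.

\end{document}
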